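\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Mem}{Mem}

\title{Memory-Optimal Real-Time Recurrent Learning in\\ Stacked Linear Recurrent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much memory is needed to compute gradients online, to high accuracy, in a stack of linear recurrent layers with nonlinearities between them. For two or more layers of width $n$, known accurate methods store either order $n^3$ numbers or a history whose length grows with the inverse stability margin. Our algorithm, Double Spectral Traces (DST), handles two layers with real spectra using $n^2$ numbers times a polylogarithmic factor, and we prove that this factor is optimal up to a constant. With a third layer, or with complex eigenvalues, cubic memory is necessary even to correlate with the gradient. The algorithm nests two convolutions with a universal filter basis and places the derivative of the activation between them.
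\end{abstract}

\section{Introduction}

Real-time recurrent learning (RTRL)~\cite{wz89} is the classical way to train a recurrent network on a stream. It carries derivatives forward in time, so the full gradient of the current loss is available at every step and no history is kept. Its drawback is memory: a network of width $n$ has order $n^2$ parameters, and RTRL stores order $n^3$ derivatives.

Many current sequence models alternate linear recurrences with pointwise nonlinearities~\cite{s5,lru}. We study the basic form of this architecture. For inputs $u^0_t=x_t\in\reals^n$ and layers $\ell=1,\dots,L$,
\begin{equation}\label{eq:net}
h^\ell_t=A_\ell h^\ell_{t-1}+B_\ell u^{\ell-1}_t,\qquad u^\ell_t=\sigma(C_\ell h^\ell_t)\quad(\ell<L),
\end{equation}
with $h_0^\ell=0$. At step $t$ a loss $c_t(h^L_t)$ is revealed, which may include any memoryless readout network. The learner must then report the gradient of this loss with respect to all the matrices. The eigenvalues of each $A_\ell$ have modulus at most $1-\gamma$, so the network remembers about $\tau=1/\gamma$ steps.

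\paragraph{The Multi-Layer Problem.}
For a single layer with diagonal recurrence, RTRL reduces to one running trace per parameter~\cite{mozer,gori}. This fact underlies a recent line of work on online training~\cite{zucchet,irie,rtu}. It fails when layers are stacked, because every upper state then depends on every lower parameter. Irie, Gopalakrishnan and Schmidhuber~\cite{irie} single out the multi-layer case as a challenge for RTRL, and current practice is still to discard the delayed cross-layer terms~\cite{zucchet,streaming}. The alternative, truncated backpropagation through time~\cite{wp90}, stores order $n\tau$ activations or more. This leaves the following question.
\begin{quote}
\emph{Can the gradient of a stacked network be computed online, accurately, with memory nearly linear in the number of parameters, however long the network remembers?}
\end{quote}

\paragraph{Long Memory and Double Spectral Filtering.}
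Our starting point comes from control. To compete with a linear dynamical controller, Brahmbhatt, Buzaglo, Druchyna and Hazan~\cite{dsc} must represent two slow linear systems in sequence. They expand each in a universal basis for geometric sequences, so that filtering a signal twice captures every such pair with polylogarithmically many features. A gradient in a two-layer network also passes through two slow systems, but a time-varying Jacobian sits between them. We show that the two-level expansion survives one such Jacobian, and that no comparable compression survives two.

\subsection{Our Contributions}

\paragraph{New algorithm: Double Spectral Traces (DST).}
For two layers with real spectra, DST computes every gradient to accuracy $\eps$ with
\[
O\big(n^2\log^2\tau\,\log^2(\tau/\eps)\big)
\]
stored numbers, uniformly over streams of any length. The recurrent matrices may be dense. In residual stacks of any depth, the same traces recover the gradient up to a term of second order in the total branch gain.

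\paragraph{Optimality, including logarithms.}
In the regime of long memory and high accuracy, we prove that no algorithm uses fewer bits than the better of DST and RTRL by more than a constant factor. In particular, the product of the two filter counts is unavoidable.

\paragraph{A cubic barrier in all remaining cases.}
With three real diagonal layers, or two layers with complex eigenvalues, RTRL is memory-optimal. In these cases the output of an algorithm with $\tilde O(n^2)$ bits has worst-case cosine similarity $\tilde O(n^{-1/2})$ with the gradient. Thus, for stacks of the form~\eqref{eq:net}, the answer to the question is yes for two real layers, and no once either restriction is lifted.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Method} & \textbf{Networks} & \textbf{Memory} & \textbf{Error}\\
\midrule
RTRL~\cite{wz89} & all & $O(n^3)$ & $\eps$\\
Truncated backpropagation~\cite{wp90} & all & $O(n\tau\log\frac1\eps)$ & $\eps$\\
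Layer-local traces~\cite{zucchet} & diagonal & $O(n^2)$ & biased\\
UORO~\cite{uoro} & all & $O(n^2)$ & unbiased, noisy\\
\midrule
\textbf{DST (this work)} & $L=2$, real & $O(n^2\log^2\tau\log^2\frac1\eps)$ & $\eps$\\
\textbf{Lower bound (this work)} & $L=2$, real & $\Omega(n^2\min\{n,\log^2\tau\log^2\frac1\eps\})$ & $\eps$\\
\textbf{Lower bound (this work)} & $L\ge3$, or complex & $\Omega(n^3)$ & $\eps$\\
\bottomrule
\end{tabular}
\caption{Online gradient computation at fixed depth $L\ge2$, for $\tau\ge n^2$ and $\eps\le\tau^{-4}$. Memory is counted in words of $\log(1/\eps)$ bits.}
\end{table}

\subsection{Related Work}

\paragraph{Tractable RTRL.}
Exact traces for one element-wise recurrent layer go back to~\cite{mozer,gori} and were brought to modern architectures in~\cite{zucchet,irie,rtu}. Zucchet et al.~\cite{zucchet} train stacks of complex diagonal layers by combining these traces with backpropagation within the current step. Bohnstingl et al.~\cite{ostl} make a similar approximation for spiking networks. The recent account in~\cite{streaming} describes the cross-layer terms as the reason such methods remain approximate.

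\paragraph{Nested Eligibility Traces.}
The closest algorithms come from the study of spiking networks. SuperSpike~\cite{superspike} filters the presynaptic signal, multiplies by the activation derivative, and filters again. E-prop~\cite{eprop} and OTPE~\cite{otpe} likewise filter a trace with the leak of the downstream units. The shape of our traces is theirs. Their second filter matches one shared time constant, and $n$ distinct time constants would require $n$ copies of each trace. A universal basis removes this factor.

\paragraph{Stochastic and Sparse Approximations.}
UORO~\cite{uoro} and Kronecker-factored methods~\cite{kf,ok} give unbiased gradient estimates, and SnAp~\cite{snap} gives sparse biased ones. Benzing et al.~\cite{ok} prove optimality within a class of Kronecker-sum estimators. Our lower bounds do not restrict the form of the algorithm. They use the standard information argument for the index problem~\cite{knr}; the work lies in writing the data into a network's derivatives.

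\paragraph{Spectral Filtering.}
Hazan, Singh and Zhang~\cite{hsz} introduced Hankel eigenvectors as a universal basis for systems with real spectra, and~\cite{dsc} introduced the two-level construction that we adapt. Rashidinejad, Jiao and Russell~\cite{slip} showed that no small linear basis exists for complex spectra. We need filters that run as recurrences. One route is to distill the eigenvectors~\cite{spectralds}. We use instead the classical Takenaka--Malmquist functions~\cite{ng}, with geometrically spaced poles. Rational functions of this kind also explain the decay of the Hankel spectrum~\cite{bt}.

\subsection{Paper Structure}
\begin{itemize}[label=--]
\item Section~\ref{sec:method} derives the algorithm.
\item Section~\ref{sec:prelim} gives the assumptions and the memory model.
\item Section~\ref{sec:main} states the results and reduces the main theorem to four lemmas.
\item Appendix~\ref{app:approx} proves the upper bounds.
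\item Appendix~\ref{app:lower} proves the lower bounds.
\end{itemize}

\section{Our Method}\label{sec:method}

Let $L=2$ and $C=C_1$. Write $W_\ell=[A_\ell\ B_\ell]$ and $v_t^\ell=(h^\ell_{t-1};u_t^{\ell-1})\in\reals^{2n}$, so that $h^\ell_t=W_\ell v^\ell_t$. Let $e_t=\nabla c_t(h_t^2)$, and call $g_t=\sigma'(Ch^1_t)\in\reals^n$ the \emph{gate}. By the chain rule and the identity $\diag(g)a=\diag(a)g$,
\begin{align}
\nabla_{W_2}c_t&=\sum_{s\le t}(A_2^{t-s})^\top e_t\,(v^2_s)^\top,\label{eq:g2}\\
\nabla_{C}c_t&=\sum_{s\le t}\diag\!\big(B_2^\top(A_2^{t-s})^\top e_t\big)\,g_s\,(h^1_s)^\top,\label{eq:gc}\\
\nabla_{W_1}c_t&=\sum_{r\le s\le t}(A_1^{s-r})^\top C^\top\diag\!\big(B_2^\top(A_2^{t-s})^\top e_t\big)\,g_s\,(v^1_r)^\top.\label{eq:g1}
\end{align}
The past enters~\eqref{eq:g1} only through the $n\times 2n$ matrices $g_s(v_r^1)^\top$, and the two lags enter only through powers of $A_1$ and $A_2$. We expand both families of powers in one basis.

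Fix a multiplicity $m$. Let $\xi_1,\dots,\xi_K$ list the numbers $\pm(1-2^{-i})$ for $0\le i\le\lfloor\log_2\tau\rfloor$, with $m$ copies for each sign and each $i$. Thus $K=2m(\lfloor\log_2\tau\rfloor+1)$ and $|\xi_k|\le1-\gamma$. With $\zeta_k=\sqrt{1-\xi_k^2}$, define
\begin{equation}\label{eq:filters}
\psi_\xi(z)=\frac{z-\xi}{1-\xi z},\qquad
\phi_k(z)=\frac{\zeta_k}{1-\xi_kz}\prod_{i<k}\psi_{\xi_i}(z)=\sum_{s\ge0}\phi_k[s]\,z^s .
\end{equation}
These filters do not depend on the network. We will show that for a stable matrix $A$ with real spectrum,
\begin{equation}\label{eq:hat}
A^s\approx\hat A[s]:=\sum_{k=1}^K\phi_k(A)\,\phi_k[s].
\end{equation}

The $K$ convolutions $f^k=\phi_k*v$ of a scalar signal $v$ can be maintained with no other state. Set $o^0_t=v_t$, and for $k=1,\dots,K$ let
\begin{equation}\label{eq:bank}
f^k_t=\xi_kf^k_{t-1}+\zeta_k o^{k-1}_t,\qquad o^k_t=\zeta_kf^k_{t-1}-\xi_k o^{k-1}_t .
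\end{equation}
The transfer functions from $o^{k-1}$ to $f^k$ and to $o^k$ are $\zeta_k/(1-\xi_kz)$ and $\psi_{\xi_k}(z)$, as~\eqref{eq:filters} requires. We call~\eqref{eq:bank} a \emph{bank}, and apply it entrywise to vectors and matrices.

\subsection{Algorithm Overview}

Algorithm~\ref{alg:dst} passes the input of the first layer through one bank, takes an outer product with the gate, and passes the result through a second bank. Its outputs are the sums~\eqref{eq:g2}--\eqref{eq:g1} with each power $A_\ell^s$ replaced by $\hat A_\ell[s]$. The traces $E$ and $F$ do not depend on the upper layer, which is consulted only when a gradient is read out.

\begin{algorithm}[h]
\caption{Double Spectral Traces}\label{alg:dst}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a two-layer network, multiplicity $m$, rounding unit $\rho$.
\STATE Start all banks at zero. Whenever a bank state is updated, round it to a multiple of $\rho$.
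\FOR{$t=1,2,\dots$}
\STATE Read $v^1_t,v^2_t,h^1_t,g_t,e_t$ from the forward pass.
\STATE First level: for $\ell\in\{1,2\}$ and $k\in[K]$, update $\tilde v^{\ell,k}_t=(\phi_k*v^\ell)_t$.
\STATE Second level: for $j,k\in[K]$, update
\[
E^{jk}_t=\big(\phi_j*[\,g\,(\tilde v^{1,k})^\top]\big)_t,\qquad F^j_t=\big(\phi_j*[\,g\,(h^1)^\top]\big)_t .
\]
\STATE Set $a^j=B_2^\top\phi_j(A_2)^\top e_t$ and $N^k=\sum_j\diag(a^j)E^{jk}_t$.
\STATE Output
\[
\hat\nabla_{W_2}=\sum_j\phi_j(A_2)^\top e_t(\tilde v_t^{2,j})^\top,\quad
\hat\nabla_C=\sum_j\diag(a^j)F_t^j,\quad
\hat\nabla_{W_1}=\sum_k\phi_k(A_1)^\top C^\top N^k .
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

With a third layer, the past enters through products of an input coordinate and \emph{two} gate coordinates. There are order $n^3$ of these, and we will see that a stream can set them independently. A complex eigenvalue has the same effect, since its phase can play the role of the second gate.

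\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\norm\cdot$ for the Euclidean and operator norms, $\norm\cdot_F$ for the Frobenius norm, $v(i)$ for a coordinate and $[n]=\{1,\dots,n\}$. Signals vanish for $t\le0$. For a power series $f(z)=\sum_sf[s]z^s$, we set $(f*v)_t=\sum_{s\ge0}f[s]v_{t-s}$ and $\norm f_1=\sum_s\norm{f[s]}$. This norm is submultiplicative. Throughout, $\tau=1/\gamma\ge2$ and $\eps\le1/2$.

\subsection{Setting}

\begin{definition}
A matrix $A\in\reals^{n\times n}$ is $(\kappa,\gamma)$-stable if $A=P\Lambda P^{-1}$, where $\Lambda$ is a complex diagonal matrix, $\norm\Lambda\le1-\gamma$ and $\norm P\norm{P^{-1}}\le\kappa$.
\end{definition}

\begin{assumption}\label{asm}
Every $A_\ell$ is $(\kappa,\gamma)$-stable. The matrices $B_\ell,C_\ell\in\reals^{n\times n}$, the inputs $x_t$ and the loss gradients $e_t=\nabla c_t(h_t^L)$ have norm at most $1$. The activation is $1$-Lipschitz, with $\sigma(0)=0$ and $|\sigma'|\le1$.
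\end{assumption}

We call a network \emph{real} if all eigenvalues of all the $A_\ell$ are real. With $R=\kappa\tau$, we have $\sum_s\norm{A_\ell^s}\le R$ and $\norm{h^\ell_t},\norm{u^\ell_t}\le R^\ell$.

Let $\theta$ collect all the matrices, and let $G_t=\nabla_\theta c_t$ be the gradient returned by untruncated backpropagation. For the ReLU we take $\sigma'(0)=0$.

\begin{definition}[Online gradient algorithm]\label{def:model}
An algorithm with $S$ bits of memory knows $\theta$ and the time $t$, has free access to random bits, and carries an $S$-bit string from each step to the next. At step $t$ it is shown the exact values of $x_t$, $e_t$ and all $h^\ell_{t-1},h^\ell_t$. It then outputs $\hat G_t$ and overwrites the string. It is $\eps$-accurate if $\Pr[\norm{\hat G_t-G_t}_F\le\eps]\ge2/3$ for every stream and every $t$.
\end{definition}

The forward pass is free in this model, so $S$ measures what learning costs beyond inference. Let $\Mem_{\mathbb C}(L)$ be the least $S$ such that every depth-$L$ network satisfying Assumption~\ref{asm} has an $\eps$-accurate algorithm with $S$ bits. Define $\Mem_\reals(L)$ in the same way for real networks.

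\section{Main Result and Analysis Overview}\label{sec:main}

\begin{theorem}[Main Theorem]\label{thm:main}
Let Assumption~\ref{asm} hold.
\begin{enumerate}
\item For every real two-layer network, Algorithm~\ref{alg:dst} with
\[
m=\Big\lceil2\log_2\frac{180R^5}{\eps}\Big\rceil,\qquad \rho=\frac{\eps}{450\,nK^6R^2\tau^6}
\]
satisfies $\norm{\hat G_t-G_t}_F\le\eps$ for all $t$. It stores $O(n^2K^2)$ numbers of $O(\log(nR/\eps))$ bits each, where $K=O(\log\tau\log(R/\eps))$.
\item Fix $\kappa\ge1$ and the depth. For all sufficiently large $n$, all $\tau\ge n^2$ and all $\eps\le\tau^{-4}$,
\begin{align*}
\Mem_\reals(2)&=\Theta\big(n^2\min\{n,\ \log^2\tau\log^2(1/\eps)\}\,\log(1/\eps)\big),\\
\Mem_\reals(L)&=\Theta\big(n^3\log(1/\eps)\big)\qquad\text{for }L\ge3,\\
\Mem_{\mathbb C}(L)&=\Theta\big(n^3\log(1/\eps)\big)\qquad\text{for }L\ge2 .
\end{align*}
\end{enumerate}
\end{theorem}

For example, when $\tau$ and $1/\eps$ are polynomial in $n$ within this range, two real layers need $\Theta(n^2\log^5n)$ bits and three need $\Theta(n^3\log n)$ bits. The cubic barrier persists under a much weaker notion of accuracy.

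\begin{theorem}\label{thm:cos}
Let $n\ge3$ and $\tau\ge2$. Consider either real networks of a given depth $L\ge3$, or general networks of a given depth $L\ge2$. There are a ReLU network in this class with $\kappa=1$, a time $t$ and a distribution over streams, such that every algorithm with $S$ bits has
\[
\mathbb E\,\frac{\langle\hat G_t,G_t\rangle^2}{\norm{\hat G_t}_F^2\norm{G_t}_F^2}=O\left(\frac{S+n}{n\min\{\tau,n^2\}}\right),
\]
where the ratio is read as zero if $\hat G_t=0$.
\end{theorem}

Theorem~\ref{thm:cos} is proved in Appendix~\ref{app:cubic}. The main theorem rests on four lemmas. The first two, proved in Appendix~\ref{app:approx}, control the errors due to the basis and to rounding.

\begin{lemma}\label{lem:approx}
For a real two-layer network and $m$ as in Theorem~\ref{thm:main}, Algorithm~\ref{alg:dst} without rounding has error at most $\eps/2$ at every step.
\end{lemma}

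\begin{lemma}\label{lem:round}
With $\rho$ as in Theorem~\ref{thm:main}, rounding changes the output of Algorithm~\ref{alg:dst} by at most $\eps/2$, and each stored number takes $O(\log(nR/\eps))$ bits. Moreover, at any fixed depth, RTRL is $\eps$-accurate with $O(n^3\log(nR/\eps))$ bits.
\end{lemma}

The other two are proved in Appendix~\ref{app:lower}. In each, a stream writes an arbitrary array into the derivatives of a network while leaving no mark on its activations. The last loss then selects the part of the array that must be reported.

\begin{lemma}\label{lem:sharp}
For large $n$, $\tau\ge n^2$ and $\eps\le n^{-8}$, there is a two-layer ReLU network with nonnegative diagonal $A_1,A_2$ on which every $\eps$-accurate algorithm needs $\Omega(n^2\min\{n,\log^2\tau\log^2(1/\eps)\}\log(1/\eps))$ bits.
\end{lemma}

\begin{lemma}\label{lem:cubic}
For large $n$, $\tau\ge2$ and $\eps\le n^{-8}$, every $\eps$-accurate algorithm for the networks of Theorem~\ref{thm:cos} needs $\Omega(n\min\{\tau,n^2\}\log(1/\eps))$ bits.
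\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm stores $K^2$ matrices of size $n\times2n$, $K$ matrices of size $n\times n$ and $2K$ vectors of length $2n$. Part 1 therefore follows from Lemmas~\ref{lem:approx} and~\ref{lem:round}.

In part 2 we have $\eps\le\tau^{-4}\le n^{-8}$, so $\log(nR/\eps)=\Theta(\log(1/\eps))$. For two real layers, the better of Algorithm~\ref{alg:dst} and RTRL gives the upper bound, and Lemma~\ref{lem:sharp} matches it. In the other cases RTRL gives the upper bound, and Lemma~\ref{lem:cubic} matches it because $\tau\ge n^2$.
\end{proof}

The running time is also nearly linear in the number of parameters, apart from one matrix product that can be postponed.

\begin{corollary}
Given the matrices $\phi_k(A_\ell)$, a step of Algorithm~\ref{alg:dst} takes $O(n^2K^2)$ arithmetic operations if $A_1$ and $C$ are diagonal. In general, the average gradient over each window of $n$ steps can be computed to accuracy $\eps$ with $O(n^2K^2)$ amortized operations per step.
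\end{corollary}
\begin{proof}
A bank costs $O(K)$ per scalar signal, so everything except the formula for $\hat\nabla_{W_1}$ costs $O(n^2K^2)$. That formula costs $O(n^2K)$ in the diagonal case and $O(n^3K)$ in general. It is linear in the $N^k$, so we may average these over the window and apply it once.
\end{proof}

Since the traces do not depend on the upper layer, one set of them can serve many upper layers. Consider the residual version of~\eqref{eq:net}, in which $u^\ell_t=u^{\ell-1}_t+\sigma(C_\ell h^\ell_t)$ for all $\ell\le L$, the loss is $c_t(u_t^L)$, and $e_t=\nabla c_t(u^L_t)$. Let $\theta_\ell=(A_\ell,B_\ell,C_\ell)$, and define the total branch gain $\eta=\sum_\ell\sum_{s\ge0}\norm{C_\ell A_\ell^sB_\ell}$.

\begin{corollary}\label{cor:res}
For a real residual network of any depth $L$ satisfying Assumption~\ref{asm} and $\eta\le1$, an online algorithm storing $O(Ln^2\log^2\tau\log^2(LR/\eps))$ numbers computes each $\nabla_{\theta_\ell}c_t$ with error at most
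\[
\eps+\eta^2\max_{s\le t}\norm{\partial u^\ell_s/\partial\theta_\ell}.
\]
\end{corollary}

The proof is in Appendix~\ref{app:res}. By comparison, the terms that a layer-local rule discards are of first order in $\eta$.

\section{Conclusions}

Two nested banks of universal filters give accurate online gradients for two real recurrent layers with polylogarithmic memory per parameter, and the size of this overhead is optimal. A third layer or a complex spectrum restores the full cubic cost of RTRL. For those architectures, any online rule with nearly linear memory must be nearly orthogonal to the gradient on some streams.

\subsection{Limitations}

We compute gradients at fixed parameters, the setting in which RTRL is exact, and do not analyze the staleness caused by updating them. Normalization between the layers and input-dependent recurrences are outside our model. The lower bounds are worst-case and use ReLU networks, so they do not rule out good approximations on natural data. Finally, our constants are not optimized. The gain over RTRL requires $K^2\ll n$, and we have not tested how few filters suffice in practice.

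\begin{thebibliography}{99}\small
\bibitem{bt} B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.}, 2017.
\bibitem{eprop} G. Bellec, F. Scherr, A. Subramoney, E. Hajek, D. Salaj, R. Legenstein and W. Maass. A solution to the learning dilemma for recurrent networks of spiking neurons. \emph{Nature Communications}, 2020.
\bibitem{ok} F. Benzing, M. Gauy, A. Mujika, A. Martinsson and A. Steger. Optimal Kronecker-sum approximation of real time recurrent learning. \emph{ICML}, 2019.
\bibitem{ostl} T. Bohnstingl, S. Wo\'zniak, A. Pantazi and E. Eleftheriou. Online spatio-temporal learning in deep neural networks. \emph{IEEE Trans. Neural Netw. Learn. Syst.}, 2023.
\bibitem{dsc} A. Brahmbhatt, G. Buzaglo, S. Druchyna and E. Hazan. Efficient spectral control of partially observed linear dynamical systems. arXiv:2505.20943, 2025.
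\bibitem{rtu} E. Elelimy, A. White, M. Bowling and M. White. Real-time recurrent learning using trace units in reinforcement learning. arXiv:2409.01449, 2024.
\bibitem{streaming} M. Elsayed, M. Pham and A. R. Mahmood. Streaming recurrent memory. arXiv:2610.34833, 2026.
\bibitem{gori} M. Gori, Y. Bengio and R. De Mori. BPS: a learning algorithm for capturing the dynamic nature of speech. \emph{IJCNN}, 1989.
\bibitem{hsz} E. Hazan, K. Singh and C. Zhang. Learning linear dynamical systems via spectral filtering. \emph{NeurIPS}, 2017.
\bibitem{irie} K. Irie, A. Gopalakrishnan and J. Schmidhuber. Exploring the promise and limits of real-time recurrent learning. \emph{ICLR}, 2024.
\bibitem{knr} I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. \emph{Computational Complexity}, 1999.
\bibitem{snap} J. Menick, E. Elsen, U. Evci, S. Osindero, K. Simonyan and A. Graves. A practical sparse approximation for real time recurrent learning. arXiv:2006.07232, 2020.
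\bibitem{mozer} M. Mozer. A focused backpropagation algorithm for temporal pattern recognition. \emph{Complex Systems}, 1989.
\bibitem{kf} A. Mujika, F. Meier and A. Steger. Approximating real-time recurrent learning with random Kronecker factors. \emph{NeurIPS}, 2018.
\bibitem{ng} B. Ninness and F. Gustafsson. A unifying construction of orthonormal bases for system identification. \emph{IEEE Trans. Automatic Control}, 1997.
\bibitem{lru} A. Orvieto, S. Smith, A. Gu, A. Fernando, C. Gulcehre, R. Pascanu and S. De. Resurrecting recurrent neural networks for long sequences. \emph{ICML}, 2023.
\bibitem{slip} P. Rashidinejad, J. Jiao and S. Russell. SLIP: learning to predict in unknown dynamical systems with long-term memory. \emph{NeurIPS}, 2020.
\bibitem{spectralds} D. Shah, S. Fortgang, S. Druchyna and E. Hazan. SpectraLDS: provable distillation for linear dynamical systems. arXiv:2505.17868, 2025.
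\bibitem{s5} J. Smith, A. Warrington and S. Linderman. Simplified state space layers for sequence modeling. \emph{ICLR}, 2023.
\bibitem{otpe} T. Summe, C. Schaefer and S. Joshi. Estimating post-synaptic effects for online training of feed-forward SNNs. Preprint, 2023.
\bibitem{uoro} C. Tallec and Y. Ollivier. Unbiased online recurrent optimization. \emph{ICLR}, 2018.
\bibitem{wp90} R. Williams and J. Peng. An efficient gradient-based algorithm for on-line training of recurrent network trajectories. \emph{Neural Computation}, 1990.
\bibitem{wz89} R. Williams and D. Zipser. A learning algorithm for continually running fully recurrent neural networks. \emph{Neural Computation}, 1989.
\bibitem{superspike} F. Zenke and S. Ganguli. SuperSpike: supervised learning in multilayer spiking neural networks. \emph{Neural Computation}, 2018.
\bibitem{zucchet} N. Zucchet, R. Meier, S. Schug, A. Mujika and J. Sacramento. Online learning of long-range dependencies. \emph{NeurIPS}, 2023.
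\end{thebibliography}

\appendix

\section{Approximation Results}\label{app:approx}

\subsection{Approximating powers with the universal basis}

For real $|\xi|<1$, the function $\psi_\xi$ has modulus $1$ on the unit circle and at most $1$ inside it. We first bound the coefficients of products of these functions.

\begin{lemma}\label{lem:l1}
If $\Psi$ is a product of any subset of $\psi_{\xi_1},\dots,\psi_{\xi_K}$, then $\norm\Psi_1\le5K\tau$.
\end{lemma}
\begin{proof}
On the unit circle, $|\psi_{\xi_k}'(z)|=(1-\xi_k^2)/|1-\xi_k z|^2\le2\tau$, so $|\Psi'|\le2K\tau$ there. By Cauchy--Schwarz and Parseval,
\[
\norm\Psi_1\le|\Psi[0]|+\Big(\sum_{s\ge1}s^{-2}\Big)^{1/2}\Big(\sum_{s\ge1}s^2\Psi[s]^2\Big)^{1/2}\le1+4K\tau.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:powers}
If $A$ is $(\kappa,\gamma)$-stable with real eigenvalues, then $\norm{\phi_k(A)}\le R$ for all $k$, and
\[
\sum_{s\ge0}\norm{A^s-\hat A[s]}\le\Delta:=5KR^22^{-m}.
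\]
\end{lemma}
\begin{proof}
The first claim holds because $|\phi_k(\lambda)|\le\tau$ for $|\lambda|\le1$. For the second, let $\Psi_k=\prod_{i\le k}\psi_{\xi_i}$. Direct expansion gives
\[
1-\psi_\xi(\lambda)\psi_\xi(z)=\frac{(1-\xi^2)(1-\lambda z)}{(1-\xi\lambda)(1-\xi z)}.
\]
Hence $(1-\lambda z)\phi_k(\lambda)\phi_k(z)=\Psi_{k-1}(\lambda)\Psi_{k-1}(z)-\Psi_k(\lambda)\Psi_k(z)$. Summing over $k$ yields the classical Christoffel--Darboux identity for this basis. Applied to each eigenvalue of $A$, it reads
\begin{equation}\label{eq:cd}
(I-zA)^{-1}-\sum_{k=1}^K\phi_k(A)\phi_k(z)=\Psi_K(A)\,\Psi_K(z)\,(I-zA)^{-1}.
\end{equation}
The coefficient of $z^s$ on the left is $A^s-\hat A[s]$.

Let $\lambda\in[0,1-\gamma]$, and choose $i\ge0$ with $2^{-i-1}<1-\lambda\le2^{-i}$. Then $i\le\log_2\tau$, so $\xi=1-2^{-i}$ occurs at least $m$ times among the poles. It satisfies
\[
0\le\psi_\xi(\lambda)\le\frac{\lambda-\xi}{1-\xi}\le\frac12 .
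\]
Thus $|\Psi_K(\lambda)|\le2^{-m}$, and the same holds for negative $\lambda$ by symmetry. It follows that $\norm{\Psi_K(A)}\le\kappa2^{-m}$. By Lemma~\ref{lem:l1}, the right side of~\eqref{eq:cd} has $\norm\cdot_1$ at most $\kappa2^{-m}\cdot5K\tau\cdot R=\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
We have $K\le2Rm$, and $m\le2^{m/2}$ since $m\ge4$. Therefore
\[
9R^2\Delta\le90R^52^{-m/2}\le\eps/2,
\]
and in particular $\Delta\le1$. Unrolling the two convolutions gives
\[
E^{jk}_t=\sum_{r\le s\le t}\phi_j[t-s]\,\phi_k[s-r]\,g_s(v_r^1)^\top.
\]
Substituting this into the output and using~\eqref{eq:hat},
\[
\hat\nabla_{W_1}=\sum_{r\le s\le t}\hat A_1[s-r]^\top C^\top\diag\!\big(B_2^\top\hat A_2[t-s]^\top e_t\big)\,g_s(v_r^1)^\top .
\]
The map $(X,Y)\mapsto X^\top C^\top\diag(B_2^\top Y^\top e_t)g_s(v^1_r)^\top$ is bilinear. Its value has Frobenius norm at most $2R\norm X\norm Y$, because $\norm{g_s}_\infty\le1$ and $\norm{v^1_r}\le2R$. Comparing with~\eqref{eq:g1} one argument at a time and summing over the two lags,
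\[
\norm{\hat\nabla_{W_1}-\nabla_{W_1}c_t}_F\le2R\big(R\Delta+\Delta(R+\Delta)\big)\le6R^2\Delta .
\]
In the same way, $\hat\nabla_{W_2}$ and $\hat\nabla_C$ are~\eqref{eq:g2} and~\eqref{eq:gc} with $\hat A_2[t-s]$ in place of $A_2^{t-s}$. Since $\norm{v^2_s}\le2R^2$ and $\norm{h_s^1}\le R$, their errors are at most $2R^2\Delta$ and $R\Delta$. The total is at most $9R^2\Delta\le\eps/2$.
\end{proof}

\subsection{Finite precision}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Rounding adds a term of magnitude at most $\rho$ to each update of $f^k$ in~\eqref{eq:bank}. This term reaches $f^k$ through the transfer function $1/(1-\xi_kz)$, and it reaches $f^j$, for $j>k$, through
\[
\frac{\zeta_kz}{1-\xi_kz}\cdot\prod_{k<i<j}\psi_{\xi_i}(z)\cdot\frac{\zeta_j}{1-\xi_jz}.
\]
By Lemma~\ref{lem:l1}, these functions and the $\phi_j$ all have $\norm\cdot_1\le5K\tau^3$. Put $\Gamma=5K^2\tau^3$. If the exact input of a bank is bounded by $X$ and is supplied with error at most $X'$, then its exact states are bounded by $\Gamma X$ and are computed with error at most $\Gamma(X'+\rho)$.

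Signals read from the forward pass have entries bounded by $2R^2$, and multiplication by a gate does not increase magnitudes. After at most two banks, every exact entry is thus bounded by $2R^2\Gamma^2$ and is computed with error at most $2\Gamma^2\rho$. The output consists of at most $3K^2$ terms. Each multiplies a trace with at most $2n^2$ entries by a matrix of norm at most $R^2$. The output error is therefore at most
\[
3K^2\cdot R^2\cdot\sqrt2n\cdot2\Gamma^2\rho\le225\,nK^6R^2\tau^6\rho=\eps/2 .
\]
Each entry takes $O(\log(R^2\Gamma^2/\rho))=O(\log(nR/\eps))$ bits.

RTRL stores the Jacobians $J^\ell_t=\partial h^\ell_t/\partial\theta$, which have $O(n^3)$ entries at fixed depth, and outputs $(J^L_t)^\top e_t$. With $g_t^\ell=\sigma'(C_\ell h_t^\ell)$, they satisfy
\[
J^\ell_t=A_\ell J^\ell_{t-1}+B_\ell\diag(g^{\ell-1}_t)C_{\ell-1}J^{\ell-1}_t+U^\ell_t,
\]
where the middle term is absent for $\ell=1$. Here $U^\ell_t$ is determined by the values shown at step $t$ and has norm $O(R^L)$. Each layer amplifies the supremum norm of its driving term by at most $R$. Hence $\norm{J_t^\ell}=O(R^{2L})$, and rounding all entries to multiples of $\rho'$ causes error $O(R^Ln^{3/2}\rho')$. So $O(\log(nR/\eps))$ bits per entry suffice.
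\end{proof}

\subsection{Residual stacks}\label{app:res}

\begin{proof}[Proof of Corollary~\ref{cor:res}]
Let $\eta_k=\sum_s\norm{C_kA_k^sB_k}$. By induction, $\norm{u^\ell_t}\le\prod_{k\le\ell}(1+\eta_k)\le3$. Fix $\ell$ and put $D_s=\partial u^\ell_s/\partial\theta_\ell$. On matrix sequences indexed by $s\le t$, with the norm $\max_s\norm{X_s}$, define
\[
(\mathcal J_kX)_s=\diag(g^k_s)\sum_{r\le s}C_kA_k^{s-r}B_kX_r .
\]
This operator has norm at most $\eta_k$. The chain rule gives $\partial u^L/\partial\theta_\ell=(I+\mathcal J_L)\cdots(I+\mathcal J_{\ell+1})D$. The product differs from $I+\sum_{k>\ell}\mathcal J_k$ by at most $\exp(\eta)-1-\eta\le\eta^2$ in norm. It remains to compute
\[
D_t^\top e_t+\sum_{k>\ell}\sum_{s\le t}D_s^\top B_k^\top(A_k^{t-s})^\top C_k^\top\diag(g^k_t)e_t
\]
to accuracy $\eps$.

Regard block $\ell$ as the lower layer of a two-layer network. The $k$-th term is then the pair~\eqref{eq:gc},~\eqref{eq:g1} with $(A_2,B_2,e_t)$ replaced by $(A_k,B_k,C_k^\top\diag(g^k_t)e_t)$. The first term is the same pair with $(0,I,e_t)$. All these terms, at most $L$ in number, are read from the same traces $E^{jk},F^j$ of block $\ell$. Inputs of norm $3$ at most triple the error bounds above, so it suffices to run Algorithm~\ref{alg:dst} in each block with accuracy $\eps/(3L)$.
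\end{proof}

\section{Lower Bound Results}\label{app:lower}

All networks in this appendix use the ReLU and have $\kappa=1$. A gate is \emph{open} if its preactivation is positive, and \emph{closed} otherwise. The input has \emph{control} coordinates, which follow a fixed schedule, and \emph{data} coordinates. The columns of $B_1$ for the data coordinates are zero. Hence the activations do not depend on the data, although the gradient with respect to those columns does. Unspecified weights and inputs are zero. All losses vanish before a final time $t$, when the data are zero and the loss is one coordinate of $h^L_t$. To verify Assumption~\ref{asm}, note that a vector or square matrix of dimension $n$ with entries bounded by $1/n$ has norm at most $1$.

\begin{lemma}\label{lem:fano}
Consider streams of this form indexed by $Z=(Z_1,\dots,Z_N)\in([-1,1]^D)^N$, together with $N$ possible final losses. Suppose that under loss $a$, certain fixed entries of $G_t$ equal $\omega_{a,i}Z_a(i)$ for $i\in[D]$, where $\omega_{a,i}\ge\eps^{7/8}/4$ does not depend on $Z$. If $\eps$ is below an absolute constant, then every $\eps$-accurate algorithm has $S=\Omega(ND\log(1/\eps))$.
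\end{lemma}
\begin{proof}
Draw the entries of $Z$ independently and uniformly from a grid in $[-1,1]$ with spacing $9\eps^{1/8}$ and at least $\frac29\eps^{-1/8}$ points. Let $V$ consist of the algorithm's random bits and its memory after step $t-1$. The values shown at step $t$ do not depend on $Z$, so $V$ determines the output under each loss $a$.

An error of at most $\eps$ determines each $Z_a(i)$ to within $4\eps^{1/8}$, and hence exactly. Thus $Z_a$ can be recovered from $V$ with probability at least $2/3$. Fano's inequality gives $H(Z_a\mid V)\le1+H(Z_a)/3$. Since the random bits are independent of $Z$,
\[
S\ge I(Z;V)\ge\sum_{a=1}^N\big(H(Z_a)-H(Z_a\mid V)\big)\ge N\Big(\tfrac23D\log_2\big(\tfrac29\eps^{-1/8}\big)-1\Big).\qedhere
\]
\end{proof}

\subsection{Two real layers}

We need a converse to Lemma~\ref{lem:powers}: many real modes can be steered independently by one scalar input of moderate size. The proof is a standard interpolation by Blaschke products.

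\begin{lemma}\label{lem:steer}
Let $b$ be a sufficiently large integer and $1\le k\le b^{2/3}$. Put $\alpha_i=\tanh\big(\frac{i\ln b}{6k}\big)$ for $i\in[k]$, and $Q=2k\exp(15k/\ln b)$. Then $\frac1{2k}\le\alpha_i\le1-b^{-1/3}$. Moreover, for every $y\in\reals^k$ there are $w_0,\dots,w_{b-1}\in\reals$ with
\[
\sum_{s=0}^{b-1}\alpha_i^sw_s=y(i)\quad(i\in[k]),\qquad\max_s|w_s|\le Q\norm y_\infty .
\]
\end{lemma}
\begin{proof}
Let $\chi=\ln b/(6k)\ge1/k$. Then $\alpha_1\ge\tanh(1/k)\ge1/(2k)$ and $\alpha_k=(b^{1/3}-1)/(b^{1/3}+1)\le1-b^{-1/3}$. Define
\[
f_i(z)=\prod_{j\ne i}\frac{\psi_{\alpha_j}(z)}{\psi_{\alpha_j}(\alpha_i)},
\]
so that the matrix $(f_i(\alpha_j))_{j,i}$ is the identity. We have $\psi_{\alpha_j}(\alpha_i)=\tanh((i-j)\chi)$. Since $\ln\coth$ is positive and decreasing on $(0,\infty)$, for $|z|\le1$,
\[
\ln|f_i(z)|\le2\sum_{j\ge1}\ln\coth(j\chi)\le\frac2\chi\int_0^\infty\ln\coth x\,dx=\frac{\pi^2}{4\chi}\le\frac{15k}{\ln b}.
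\]
By Cauchy's estimate, every coefficient of $f_i$ is bounded by $Q_0=\exp(15k/\ln b)$.

Let $T_{ji}=\sum_{s<b}f_i[s]\alpha_j^s$. Each entry of $T-I$ has magnitude at most
\[
\frac{Q_0\alpha_k^b}{1-\alpha_k}\le Q_0b^{1/3}\exp(-b^{2/3}).
\]
For large $b$ we have $Q_0\le\exp(b^{2/3}/2)$, so every absolute row sum of $T-I$ is at most $b\exp(-b^{2/3}/2)\le1/2$. Hence $T$ is invertible and $\norm{T^{-1}y}_\infty\le2\norm y_\infty$. Take $w_s=\sum_if_i[s]\,(T^{-1}y)(i)$.
\end{proof}

We apply this lemma twice. The lower layer works on a fast time scale and the upper layer on a slow one.

\begin{proof}[Proof of Lemma~\ref{lem:sharp}]
Set
\[
d=\lfloor\sqrt{n/2}\rfloor,\quad M=d^2,\quad b=\lceil\tau^{3/8}\rceil,\quad k=\min\Big\{d,\Big\lfloor\frac{\ln b\,\ln(1/\eps)}{120}\Big\rfloor\Big\}.
\]
Then $1\le k\le\sqrt n\le\tau^{1/4}\le b^{2/3}$, so Lemma~\ref{lem:steer} supplies $\alpha_1,\dots,\alpha_k$ and $Q$, with
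\begin{equation}\label{eq:Q}
Q^2\le4k^2\eps^{-1/4}\le2n\eps^{-1/4}.
\end{equation}
Let $\beta_j=\alpha_j^{1/(Mb)}$. For large $n$ we have $Mb^{4/3}\le(n/2)\cdot2\sqrt\tau\le\tau$. Bernoulli's inequality then gives $\alpha_j\le\beta_j\le1-1/(Mb^{4/3})\le1-\gamma$.

\emph{The network.} There are $M$ gates, indexed by $(p,q)\in[d]^2$. The input has one control coordinate per gate and $M$ data coordinates.
\begin{itemize}[label=--]
\item Layer 1 has one control unit per gate, with eigenvalue $0$, into which $B_1$ copies the control coordinate. It also has probe units $(p,i)\in[d]\times[k]$, with eigenvalue $\alpha_i$ and zero input weights.
\item Through $C$, gate $(p,q)$ reads its own control unit and the probes $(p,1),\dots,(p,k)$, each with weight $1/n$.
\item Layer 2 has units $(q,j)\in[d]\times[k]$, with eigenvalue $\beta_j$. Through $B_2$, unit $(q,j)$ reads the gates $(1,q),\dots,(d,q)$, each with weight $1/n$.
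\end{itemize}
All of this fits in width $n$, since $M+dk\le2M\le n$. The probe states are always zero. A control input of $+1/n$ therefore opens a gate, and $-1/n$ closes it.

\emph{The schedule.} Let $t=Mb^2+1$, and number the gates $\mu=0,\dots,M-1$. Gate $\mu$ is open exactly at the times
\[
s(\mu,\nu)=t-1-(\mu+\nu M)b,\qquad\nu=0,\dots,b-1 .
\]
As $(\mu,\nu)$ varies, these times run once through $b,2b,\dots,Mb^2$. For a data coordinate $l$, define $Y_s(i,l)=\sum_{r\le s}\alpha_i^{s-r}x_r(l)$.

Let the final loss be coordinate $(q,j)$ of $h^2_t$. The only gate that joins probe $(p,i)$ to this unit is $(p,q)$; let $\mu$ be its number. By~\eqref{eq:g1} and $\beta_j^{Mb}=\alpha_j$, the entry of $\nabla_{B_1}c_t$ in row $(p,i)$ and column $l$ is
\begin{equation}\label{eq:entry}
\frac{\beta_j^{1+\mu b}}{n^2}\sum_{\nu=0}^{b-1}\alpha_j^\nu\,Y_{s(\mu,\nu)}(i,l).
\end{equation}

\emph{Writing the data.} Let $Z(\mu,j,i,l)\in[-1,1]$ be an arbitrary array with $M^2k^2$ entries. For each $(\mu,i,l)$, Lemma~\ref{lem:steer} gives targets $Y^*_{s(\mu,\nu)}(i,l)$ of magnitude at most $1/(2nQ)$ such that
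\[
\sum_{\nu=0}^{b-1}\alpha_j^\nu\,Y^*_{s(\mu,\nu)}(i,l)=\frac{Z(\mu,j,i,l)}{2nQ^2}\qquad(j\in[k]).
\]
Set $Y_0^*=0$. For each $l$ and each $s\in\{b,2b,\dots,Mb^2\}$, a second application gives inputs with
\[
\sum_{r=0}^{b-1}\alpha_i^r\,x_{s-r}(l)=Y^*_s(i,l)-\alpha_i^bY^*_{s-b}(i,l)\qquad(i\in[k]).
\]
These inputs have magnitude at most $1/n$, and different values of $s$ use disjoint time intervals. By induction, $Y_s=Y^*_s$ at all these times.

\emph{Counting.} The entry~\eqref{eq:entry} now equals $\omega\,Z(\mu,j,i,l)$ with $\omega=\beta_j^{1+\mu b}/(2n^3Q^2)$. We have $\beta_j^{1+\mu b}\ge\alpha_j\ge1/n$. Together with~\eqref{eq:Q} and $\eps\le n^{-8}$, this gives
\[
\omega\ge\frac{\eps^{1/4}}{4n^5}\ge\frac{\eps^{7/8}}4 .
\]
The $dk$ losses $(q,j)$ partition $Z$ into blocks of $dkM$ entries. Lemma~\ref{lem:fano} yields $S=\Omega(M^2k^2\log(1/\eps))$. Finally, $M=\Theta(n)$ and $k^2=\Theta(\min\{n,\log^2\tau\log^2(1/\eps)\})$.
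\end{proof}

\subsection{Three layers, or complex eigenvalues}\label{app:cubic}

In this subsection let $n'=\lfloor n/3\rfloor$, $d=\min\{n',\lfloor\sqrt\tau\rfloor\}$ and $t=d^2+1$. Then $d^2n'=\Theta(n\min\{\tau,n^2\})$.

\begin{lemma}\label{lem:write}
In either class of Theorem~\ref{thm:cos} there is a network with the following property. For all $Z_1,\dots,Z_d\in[-1,1]^{d\times n'}$ and $0<\delta\le1/(2n)$, there is an input stream such that, under the final loss $h^L_t(q)$ with $q\in[d]$,
\[
G_t=\frac{Z_q}{4n^2}+\delta H_q .
\]
Here $Z_q$ is placed in a fixed block of $\nabla_{B_1}c_t$. The term $H_q$ vanishes on that block and depends on neither $Z$ nor $\delta$.
\end{lemma}
\begin{proof}
Assign to each $(p,q)\in[d]^2$ the lag $\lambda(p,q)=(p-1)d+q$, and call the time $t-\lambda(p,q)$ \emph{slot $(p,q)$}. In this slot, set the data coordinates to
\[
x(l)=\frac{Z_q(p,l)}{4n\,(1-\gamma)^{\lambda(p,q)}},\qquad l\in[n'].
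\]
Their magnitude is at most $1/n$, because $\lambda(p,q)\le\tau$ and $(1-\gamma)^\tau\ge1/4$.

In both constructions $A_1=0$, all $C_\ell=I$, and $B_1$ copies the control coordinates. The first layer has $d$ \emph{row units}. In slot $(p,q)$, row unit $p$ receives $\delta$ and the others receive $-\delta$. At time $t$ all of them receive $-\delta$.

\emph{Three real layers.} Add $d$ \emph{inhibitors} to the first layer. In slot $(p,q)$, inhibitor $q$ receives $-\delta$ and the others receive $2\delta$. At time $t$ all of them receive $2\delta$. Let $A_2=0$. Unit $q\in[d]$ of the second layer reads every row unit with weight $1/n$ and inhibitor $q$ with weight $-1/n$. Let $B_3=I$ and $A_3=(1-\gamma)I$.

The preactivation of second-layer unit $q$ is $\delta/n$ in the slots $(\cdot,q)$ and is negative at all other times. In slot $(p,q)$, the only open unit that feeds it is row unit $p$. So the derivative of $h^3_t(q)$ with respect to $h^1_s$ vanishes unless $s$ is a slot $(p,q)$ for some $p$. In that case its only nonzero coordinate is $p$, with value $(1-\gamma)^{\lambda(p,q)}/n$.

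\emph{Two layers with complex eigenvalues.} Let $A_2$ be $1-\gamma$ times the cyclic shift $1\to2\to\dots\to d\to1$ on the first $d$ coordinates. This matrix is normal, and a Fourier change of basis makes the layer complex diagonal without affecting $\nabla_{B_1}c_t$. Unit $d$ of the second layer reads every row unit with weight $1/n$. A signal that enters unit $d$ in slot $(p,q)$ lies in unit $q$ at time $t$. So the derivative of $h^2_t(q)$ with respect to $h_s^1$ is the same as in the first construction.

\emph{Greater depth.} In both constructions the first $d$ coordinates of the top state are positive at time $t$. Appending layers with $A=0$ and $B=C=I$ therefore leaves these derivatives unchanged.

Multiplying the derivatives by $x_s^\top$ and summing over $s$ shows that the data columns of $\nabla_{B_1}c_t$ equal $Z_q/(4n^2)$ in the rows of the row units, and vanish in the other rows. Every other entry of $G_t$ is a sum of backpropagated derivatives, each multiplied by an activation or a control input. The derivatives depend only on the gates, which are fixed. The activations and control inputs are proportional to $\delta$ and independent of $Z$.
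\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cubic}]
Apply Lemma~\ref{lem:fano} to the streams of Lemma~\ref{lem:write}, with $N=d$, $D=dn'$ and $\omega=1/(4n^2)\ge\eps^{7/8}/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cos}]
In Lemma~\ref{lem:write}, let the entries of $Z$ be independent uniform signs, and let $q$ be uniform in $[d]$ and independent of $Z$. Then $\norm{Z_q}_F^2=dn'$. Fix $\delta$ so small that, for all $Z$ and $q$, the unit vectors along $G_t$ and $Z_q$ are within distance $n^{-2}$.

Condition on the algorithm's random bits. Each memory string $v\in\{0,1\}^S$ after step $t-1$ determines an output for each $q$. Let $U_q(v)$ be that output normalized to unit length, or zero if it vanishes, and put
\[
X_v=\sum_{q=1}^d\langle U_q(v),Z_q\rangle^2 .
\]
For a fixed $U$ with $\norm U_F\le1$ and an independent standard Gaussian $w$,
\[
\mathbb E\exp\big(\langle U,Z_q\rangle^2/4\big)=\mathbb E\exp\big(w\langle U,Z_q\rangle/\sqrt2\big)\le\mathbb E\exp(w^2/4)=\sqrt2 .
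\]
The $Z_q$ are independent, so $\mathbb E\exp(X_v/4)\le2^{d/2}$ for each $v$. By Jensen's inequality,
\[
\mathbb E\max_vX_v\le4\ln\sum_v\mathbb E\exp(X_v/4)\le4\ln\big(2^{S+d/2}\big)\le3S+2d .
\]
When the memory is $v$, the squared cosine is at most $2\langle U_q(v),Z_q\rangle^2/(dn')+2n^{-4}$. Averaging over $q$ and $Z$ bounds its expectation by
\[
\frac{2(3S+2d)}{d^2n'}+\frac2{n^4}=O\left(\frac{S+n}{n\min\{\tau,n^2\}}\right).\qedhere
\]
\end{proof}

\end{document}
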